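# An Exponential Minimax Lower Bound for Smoothing from Filter Samples in Strongly Interacting State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many independent draws from each exact filter are needed to estimate a local smoothed expectation. The model lives on a one-dimensional lattice with $V$ sites and has local transition densities between $1/\varepsilon$ and $\varepsilon$. Finke and Singh showed that standard forward smoothing suffers from a curse of dimensionality even with such ideal input. We show that, for worst-case data and $\varepsilon$ above a large absolute constant, so does every estimator which knows the model but sees the data only through the draws. In a model with 40 states per site, we construct two observation records of length at most $V^2\log\varepsilon$ whose filters are within $\varepsilon^{-cV}$ in total variation at all times. Yet the smoothed mean of one binary component is at least $3/4$ for one record and at most $-3/4$ for the other. For such $\varepsilon$ and at most 40 states per site, the minimax sample size is therefore $\varepsilon^{\Theta(V)}$, and forward smoothing is optimal up to the constant in the exponent. The lower bound also applies to finding the sign of a score.

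## I. Introduction

Many particle smoothers work in two stages. The first approximates the filters. The second turns these approximations into an estimate of a smoothed expectation, using the transition density but not the likelihood. Examples are backward sampling [2], forward smoothing (FS) [3], [4] and the PaRIS algorithm [5]; see [6] for a unified treatment. This design allows any good filter approximation to be plugged into the second stage.

In high dimensions, importance sampling typically needs exponentially many samples [7], [8]. For filtering, Rebeschini and van Handel proved that blocking removes this curse of dimensionality when interactions are weak [9], [10]. They also showed that conditioning on data can create a phase transition in an otherwise trivial lattice model [11].

For smoothing, Finke and Singh [1] isolated the second stage by supplying it with independent and identically distributed (IID) draws from the *exact* filters. They proved that the asymptotic variance of FS still grows exponentially in the dimension. They then introduced blocked smoothers whose variance is exponential only in the block size. Further localised methods for smoothing and parameter estimation are analysed in [12], [13].

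The negative result of [1] concerns one family of algorithms, and its example has independent sites, so it is solved by treating each site separately. The bounds in [7], [8] likewise concern importance sampling. The recent lower bound in [14] covers a whole class of particle filters, but is roughly logarithmic in the horizon. These results leave open whether a better second stage could always succeed with polynomially many filter samples. This is plausible: with finite local state spaces, the data enter through only $O(TV)$ numbers over $T$ steps, and one could try to learn these from the samples.

We show that no such second stage exists. Our contributions, stated in Section III, are the following.

- In Subsection III-A, for sufficiently strong interactions, we exhibit two observation records whose filters are exponentially close at every time and whose smoothers are far apart (Proposition 1).
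- In Subsection III-B, we give elementary stability bounds which delimit the example (Proposition 2). Its rate is optimal up to the constant in the exponent, its horizon cannot be reduced below order $V/\log V$, and the instability disappears on average over data drawn from the model.
- In Subsection III-C, again for strong interactions, we determine the worst-case sample complexity of smoothing from filter samples up to the constant in the exponent (Proposition 3). Subsection III-D treats parameter estimation.

To our knowledge, this is the first lower bound exponential in the dimension which holds for all estimators with this input. It is information-theoretic and allows unlimited computation. It says nothing about methods which read the full observation record.

The construction is given in Section IV and the proofs in the Appendix. Creating Ising interactions by conditioning is an idea from [11], and the Ising estimates use the classical methods of [15]–[17]. The new ingredient is a mechanism which amplifies a difference between two records while hiding it from every filter.

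## II. Smoothing from Filter Samples

In this section, we describe the models and estimators under study.

### A. Class of State-Space Models

We use the models of [1], [9] on the path $\{1,\dots,V\}$. Each component $X_{t,v}$ of the state takes values in a finite set $\mathbb A$.

**Assumption 1 (local, strongly mixing model).** *The initial, transition and observation densities are positive and factorise as*
$$m(x)=\prod_v m_v(x_v),\qquad p(z,x)=\prod_v p_v(z,x_v),\qquad g(x,y)=\prod_v g_v(x_v,y_v).$$
*The factor $p_v(z,x_v)$ depends on $z$ only through the components $z_u$ with $|u-v|\le1$. It satisfies $\varepsilon^{-1}\le p_v\le\varepsilon$ with respect to a finite reference measure on $\mathbb A$.*

The last condition is the mixing condition of [1, Assumption 1]. Larger values of $\varepsilon$ permit stronger interactions.

For a record $y=y_{1:T}$, the filter $\pi_t$ is the law of $X_t$ given $y_{1:t}$. The joint smoothing distribution $\mathbb Q_t$ is the law of $X_{1:t}$ given $y_{1:t}$. We write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. A functional is *local* if it has the form $F(x_{1:T})=f(x_{r,v})$ with $|f|\le1$.

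### B. Backward Recursions

For a block $K\subseteq\{1,\dots,V\}$ and a probability measure $\mu$ on $\mathbb A^V$, define the Markov kernel
$$B_{K,\mu}(x,\mathrm dz)\propto\mu(\mathrm dz)\prod_{v\in K}p_v(z,x_v).$$
Given measures $\mu_{1:T}$, draw $X_T\sim\mu_T$ and then $X_t\sim B_{K,\mu_t}(X_{t+1},\cdot)$ for $t=T-1,\dots,1$. Let $\mathbb S_K[\mu]$ be the resulting law and $\mathbb S_{K,r}[\mu]$ its time-$r$ marginal. We omit $K$ when it is the whole lattice.

The usual backward decomposition states that $\mathbb S[\pi]=\mathbb Q_T$. Let $\pi_t^N$ be the empirical measure of $N$ IID draws from $\pi_t$. Then $\mathbb S[\pi^N](F)$ is the FS estimate. For a local $F$ whose site lies in $K$, $\mathbb S_K[\pi^N](F)$ is the blocked FS estimate of [1] with (enlarged) block $K$.

### C. Filter-Based Estimators

**Definition 1.** *A filter-based estimator receives $N$ draws from each of $\pi_1,\dots,\pi_T$, all independent. Its output is an arbitrary, possibly randomised, function of these draws, the model and $F$.*

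This is the input specified in [1, Assumptions 3c and 5c]. With this input, standard and blocked FS and backward sampling are filter-based, as is PaRIS. So is any method which first reconstructs the likelihoods from the draws and then smooths exactly.

## III. Lower and Upper Bounds

### A. Indistinguishable Filters

Our main result is Proposition 1, proved in Appendices B–F. Superscripts $\pm$ indicate which of two records is used.

**Proposition 1 (close filters, opposite smoothers).** *There are absolute constants $c>0$ and $\varepsilon_0$ with the following property. For all $\varepsilon\ge\varepsilon_0$ and $V\ge2$, there exist a model satisfying Assumption 1 with $\operatorname{card}\mathbb A=40$, a horizon $T\le V^2\log\varepsilon$, a function $\xi\colon\mathbb A\to\{-1,1\}$ and records $y^+,y^-$ such that, with $\xi_{t,v}=\xi(x_{t,v})$:*

1. *$\|\pi_t^+-\pi_t^-\|\le\varepsilon^{-cV}$ for every $t\le T$.*
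2. *$\mathbb Q_T^+(F)\ge3/4$ and $\mathbb Q_T^-(F)\le-3/4$, both for $F=\xi_{T-1,v}$ with any $v$ and for*
$$F=\bar F:=\frac1{TV}\sum_{t=1}^T\sum_{v=1}^V\xi_{t,v}.$$
3. *The records differ only at site 1, and $y^+_{1:t}$ and $y^-_{1:t}$ have the same marginal likelihood for every $t$.*

The model is homogeneous in time and has Gaussian observation noise. Its local densities depend only on $\varepsilon$, apart from a boundary adjustment at site $V$. We have not optimised the constants: the proof gives $c=10^{-7}$ and a very large $\varepsilon_0$.

It is easy to change a backward kernel by altering a filter on a rare event. The difficulty in Proposition 1 is that both sequences must be exact filters of the same factorised model, and must remain close throughout.

### B. Stability Bounds

The next proposition, proved in Appendix G, limits how extreme such an example can be. Parts 1 and 3 use standard contraction and coupling arguments; see [4], [18] for related bounds.

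**Proposition 2 (stability).** *Let Assumption 1 hold.*

1. *For any block $K$, any $r\le T$ and any, possibly random, probability measures $\mu_{1:T}$ and $\mu'_{1:T}$,*
$$\mathbb E\|\mathbb S_{K,r}[\mu]-\mathbb S_{K,r}[\mu']\|\le\varepsilon^{4\operatorname{card}K}\max_t\mathbb E\|\mu_t-\mu_t'\|.$$
2. *For any two records $y,y'$,*
$$\|\mathbb Q_T-\mathbb Q_T'\|\le(1+2\varepsilon^{10}V)^T\max_t\|\pi_t-\pi_t'\|.$$
3. *If $Y_{1:T}$ is drawn from the model and each $\mu_t$ is a function of $Y_{1:t}$, then*
$$\mathbb E\|\mathbb S[\mu]-\mathbb Q_T\|\le2\sum_{t=1}^T\mathbb E\|\mu_t-\pi_t\|.$$

By Part 1, the distance $\varepsilon^{-cV}$ in Proposition 1 cannot be reduced below $\frac34\varepsilon^{-4V}$. By Part 2, for fixed $\varepsilon$, any such example needs $T=\Omega(V/\log V)$. In particular, there is no example with a bounded horizon. Part 3 shows that the instability is a worst-case phenomenon. The results of [1] are also stated for arbitrary fixed records.

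### C. Sample Complexity

Let $N^*(V,\varepsilon)$ be the smallest $N$ with the following property. For every model satisfying Assumption 1 with $\operatorname{card}\mathbb A\le40$, every $T$ and every local $F$, some filter-based estimator of $\mathbb Q_T(F)$ has mean absolute error at most $1/4$ for all records. Proposition 3 is proved in Appendix H.

**Proposition 3 (minimax sample size).** *Let $V\ge2$ and $\varepsilon\ge\varepsilon_0$, with $\varepsilon_0$ a sufficiently large absolute constant.*

1. *Take the model and any of the functionals from Proposition 1. If $N\le\varepsilon^{cV/2}$, every filter-based estimator has mean absolute error at least $1/2$ for one of $y^+,y^-$. This remains true if it is also given all marginal likelihoods and all observations at sites $2,\dots,V$.*
2. *We have*
$$\varepsilon^{cV/2}\le N^*(V,\varepsilon)\le\varepsilon^{9V},$$
*and standard FS achieves the upper bound.*
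3. *In the same model, let $v\in K$, $\operatorname{card}K\le cV/8$ and $F=\xi_{T-1,v}$. For both records, blocked FS with exact filters has bias*
$$|\mathbb S_K[\pi^\pm](F)-\mathbb Q_T^\pm(F)|\ge1/2.$$

Thus, under the mixing condition alone, no choice of blocks, bias correction or other second stage can remove the exponential dependence on $V$.

**Remark 1 (relation to the bias bound of [1]).** Proposition 3 of [1] bounds the bias by a quantity decaying exponentially in the distance to the block boundary. Its statement places no restriction on $\varepsilon$, but its proof invokes a theorem of [10] which requires weak interactions. Some restriction is needed, as one would expect from [11]; Appendix H includes a short counterexample. Similarly, Part 3 above shows that the identity $\mathbb S_K[\pi](F)=\mathbb Q_T(F)$ implied by [1, Lemma 1, Parts 2–3] does not hold in general. Our results do not conflict with dimension-free bounds for weak interactions.

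### D. Parameter Estimation

In our model, $\xi$ is uniformly distributed under $m_v$ and under every $p_v(z,\cdot)$. Multiplying these densities by $e^{\theta\xi}/\cosh\theta$ therefore defines a parametric family.

At $\theta=0$, its score is $TV\,\mathbb Q_T(\bar F)$ and its expectation–maximisation update is $\operatorname{artanh}\mathbb Q_T(\bar F)$. Both have opposite signs for the two records. By (13) below, any rule based on $N\le\varepsilon^{cV/2}$ draws from each filter at $\theta=0$ chooses the wrong sign with probability at least $1/3$ for one of them.

## IV. The Construction

In this section, we define the model and records of Proposition 1. Define $h$, $a$ and $\delta_0$ by
$$\varepsilon=40e^{6000h},\qquad a=e^{-1000h},\qquad\delta_0=e^{-hV/1000}.\tag{1}$$
From now on, $h$ exceeds a sufficiently large absolute constant.

### A. The Model

A local state is $x_v=(\sigma^1,\sigma^2,\xi,o)$. It consists of two *control spins* $\sigma^1,\sigma^2\in\{\pm1\}$, a *memory spin* $\xi\in\{\pm1\}$ and a *mode*
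$$o\in\{\text{hold},\ \text{cut},\ \text{gate }1,\ \text{gate }2,\ \text{idle}\}.$$
The reference measure is counting measure, and the initial law is uniform.

Let $J(s,s')$ equal $1$ if $s=s'$ and $a$ otherwise. Given the previous state $z$, let $\tilde\sigma^1,\tilde\sigma^2,\tilde\xi$ be the spins of $z_v$. Let $d_v(z)\in\{0,1,2,3\}$ count the spins in which $z_v$ and $z_{v+1}$ differ, with $d_V=0$. Set
$$p_v(z,x_v)=\frac{a^{d_v(z)}}{40}J(\tilde\sigma^1,\sigma^1)J(\tilde\sigma^2,\sigma^2)\times\begin{cases}J(\tilde\xi,\xi),&o=\text{hold},\\1,&o=\text{cut},\\J(\sigma^i\tilde\xi,\xi),&o=\text{gate }i.\end{cases}\tag{2}$$
The value for the idle mode is chosen so that, for each triple of spins, the five modes sum to $1/8$. It is at least $1/40$. Hence $1/\varepsilon=a^6/40\le p_v\le1$.

The observation $Y_{t,v}\in\mathbb R^{\mathbb A}$ is the indicator vector of $X_{t,v}$ plus standard Gaussian noise. As a function of $x_v$, the likelihood is thus proportional to $\exp(y_{t,v}(x_v))$. Assumption 1 holds.

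A priori, all spins are IID. Given non-idle modes, they form three layers with Ising interactions on the space–time lattice. We call the spins of a layer at one time a *row*.

### B. A Hidden Amplifier

Define a sequence of *regimes* $b_k=(b_k^1,b_k^2)$, $k\ge0$, with period three by
$$b_0=(1,1),\qquad b_1=(-1,1),\qquad b_2=(1,-1).$$
Put $i(k)=2$ if $k\equiv2\pmod3$ and $i(k)=1$ otherwise. Then $b_k$ and $b_{k+1}$ differ in coordinate $i(k)$.

Fix $\rho\in[0.99,1]$. For $b\in\{\pm1\}^2$, the *$b$-chain* is the Markov chain $s_0,s_1,\dots$ on $\{\pm1\}$ with $s_0$ uniform and
$$\mathbb E[s_k\mid s_{k-1}]=\rho\,b^{i(k)}s_{k-1}.$$
Let $q_k(b)$ be the mean of $s_k$ after this chain is reweighted by $\prod_{j=0}^k(1+\delta_js_j)$.

**Lemma 1 (amplification).** *There exist an integer $1\le n\le34\log(1/\delta_0)+1$ and numbers $\delta_1,\dots,\delta_n\in(-0.9,0.9)$ such that*
$$q_k(b_k)=0\quad(1\le k\le n),\qquad|q_n(b_{n+1})|\ge0.9.$$

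Each $\delta_k$ cancels the mean exactly in regime $b_k$. The same correction acts in the other two regimes, where the means grow roughly like Fibonacci numbers.

### C. The Observations

Apply Lemma 1 with the value of $\rho$ in (11) below, which depends only on $a$ and $V$. Set
$$t_k=2kV+1\ \ (0\le k\le n),\qquad u_k=t_k-V\ \ (1\le k\le n),\qquad T=t_{n+1}=20t_n.$$
Since $n\le0.034hV+1$, we have $T\le2hV^2\le V^2\log\varepsilon$.

The scheduled mode $o_{t,v}$ is "hold", with the following exceptions.

- At time $u_k$, it is "gate $i(k)$" at site 1 and "cut" elsewhere.
- At time $t_k$, for $1\le k\le n$, it is "cut" at all sites other than site 1.
- At time $T$, it is "cut" everywhere.

With $b_{-1}=(0,0)$ and a large number $\Lambda$, define
$$\begin{aligned}y^\pm_{t,v}(\sigma^1,\sigma^2,\xi,o)={}&\Lambda\mathbf 1\{o=o_{t,v}\}+\sum_{k=0}^{n+1}\mathbf 1\{t=t_k\}\,h\sum_{i=1}^2(b_k^i-b_{k-1}^i)\sigma^i\\&+\sum_{k=0}^n\mathbf 1\{t=t_k,\,v=1\}\log(1\pm\delta_k\xi).\end{aligned}\tag{3}$$
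The first term reveals the modes almost exactly, and $\Lambda$ will depend on $V$ and $\varepsilon$. The other terms are bounded uniformly in $V$.

The idea is as follows. Each control layer keeps one majority sign throughout its history. At time $t_k$, the second term in (3) moves almost all posterior mass to histories whose pair of majority signs is $b_k$. The spins $s_j=\xi_{t_j,1}$ then behave like the reweighted $b_k$-chain. Because of the cuts, the past of the memory layer reaches the present state only through $s_k$, whose mean has been cancelled. So the filter never shows the growing difference between the records. The last observation switches the regime once more and erases the memory, which leaves the difference visible only to the smoother.

## V. Summary

For sufficiently strong nearest-neighbour interactions and worst-case data, exponentially accurate knowledge of all filters need not determine a single-site smoothed mean or the sign of a score. With at most 40 states per site, smoothing from IID filter samples then has minimax sample size $\varepsilon^{\Theta(V)}$. In this regime, the curse of dimensionality which [1] found for standard smoothers is shared by every filter-based estimator.

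Two questions remain open. For fixed $\varepsilon$, the shortest horizon which permits such an example lies between order $V/\log V$ and order $V^2$. We also do not know the smallest interaction strength at which the phenomenon occurs.

## Appendix

### A. Outline and Preliminaries

Appendix B proves Lemma 1. Appendices C and D establish the Ising estimates, which Appendix E applies to the control layers. Appendices F–H prove the three propositions. The letter $C$ denotes absolute constants which may change between occurrences.

We use two facts about total variation. First, let $w>0$ satisfy $\sup w\le M\inf w$, and write $\mu^w=w\mu/\mu(w)$. Then
$$\|\mu^w-\nu^w\|\le M\|\mu-\nu\|.\tag{4}$$
Indeed, $\mu^w(A)-\nu^w(A)=(\mu-\nu)(f)/\mu(w)$ for $f=w(\mathbf 1_A-\nu^w(A))$, and the oscillation of $f$ is at most $\sup w$.

Second, for two laws of a pair $(x,z)$,
$$\sum_x\mu(x)\,\|\mu(\cdot\mid x)-\nu(\cdot\mid x)\|\le2\|\mu-\nu\|.\tag{5}$$
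The left side is the distance from $\mu$ to the law with the $x$-marginal of $\mu$ and the conditionals of $\nu$. That law is within $\|\mu-\nu\|$ of $\nu$.

### B. Proof of Lemma 1

Write $x\oplus x'=(x+x')/(1+xx')$, which is increasing in each argument on $(-1,1)^2$. Bayes' formula gives
$$q_0(b)=\delta_0,\qquad q_k(b)=\bigl(\rho\,b^{i(k)}q_{k-1}(b)\bigr)\oplus\delta_k.$$
Put $\alpha_k=q_k(b_{k+1})$ and $\alpha_k'=q_k(b_{k+2})$. For $k\ge1$, choose
$$\delta_k=-\rho\,b_k^{i(k)}\alpha_{k-1}.$$
Then $q_k(b_k)=0$. Since $b_{k+1}^{i(k)}=-b_k^{i(k)}$,
$$\alpha_k=-b_k^{i(k)}\bigl(\rho\alpha_{k-1}\oplus\rho\alpha'_{k-1}\bigr).$$

For $k\ge2$, we have $b_{k+2}=b_{k-1}$ and $q_{k-1}(b_{k-1})=0$, so $\alpha_k'=\delta_k$. For $k=1$, we have $\alpha_1'=\alpha_1$, because $b_0^1=b_2^1$. By induction, $\alpha_k$ and $\alpha_k'$ have the same sign, and $|\alpha_k'|\ge\rho|\alpha_{k-1}|$. Hence
$$|\alpha_1|=\rho\delta_0\oplus\rho\delta_0,\qquad|\alpha_k|\ge\rho|\alpha_{k-1}|\oplus\rho^2|\alpha_{k-2}|\quad(k\ge2).$$
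For $0\le x\le0.9$,
$$\rho^2x\oplus\rho^2x\ge\frac{1.96}{1.81}\,x\ge1.03^2x.$$
Induction now gives $|\alpha_k|\ge\min\{0.9,\,1.03^k\delta_0\}$.

Let $n$ be the first index with $|\alpha_n|\ge0.9$. The bound on $n$ follows from $1/\log1.03<34$. Finally, $|\delta_k|=\rho|\alpha_{k-1}|<0.9$ for $1\le k\le n$. ∎

### C. Contour Estimates

The *Ising measure* on a rectangle gives a spin configuration weight $a^d$, where $d$ is the number of edges whose endpoints disagree. Let $R_+$ be the set of rows in $\{\pm1\}^V$ with fewer than $V/20$ negative spins, and let $R_-=-R_+$.

**Lemma 2.** *Consider the Ising measure on a rectangle with $V$ columns and at least $V$ rows.*

1. *Two spins at graph distance $d$ disagree with probability at most $Ca+d(Ca)^V$.*
2. *If at least $V$ rows follow row $t+1$, then, with probability at least $1-\tau$, rows $t$ and $t+1$ both lie in $R_+$ or both lie in $R_-$. Here $\tau=(Ca^{1/20})^V$.*

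*Proof.* Call an edge set *even* if it contains an even number of edges of every unit square. The even sets $\Gamma$ are exactly the disagreement sets of configurations $\eta_\Gamma$, which are unique up to sign. Multiplication by $\eta_\Gamma$ shows that all edges of $\Gamma$ disagree with probability at most $a^{|\Gamma|}$.

Call two edges adjacent if they border a common unit square. The connected components of the disagreement set, called *contours*, are even. Each edge has at most six neighbours. By exploring neighbours one at a time, we see that at most $64^\ell$ connected sets of size $\ell$ contain a given edge. Likewise, at most $2^j64^\ell$ sets of size $\ell$ have all their components meeting a given set of $j$ edges.

For Part 1, suppose the two spins disagree. The configuration is, up to sign, the product of the $\eta_\Gamma$ over its contours. So some contour $\Gamma$ has $\eta_\Gamma$ taking opposite values at the two vertices. Let $\ell=|\Gamma|$. If $\ell\ge V$, we use that $\Gamma$ meets a fixed path of length $d$ between them.

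If $\ell<V$, fix two squares of $(\ell+1)\times(\ell+1)$ vertices in the rectangle, one containing each vertex. They are joined by $\ell+1$ edge-disjoint paths: the $j$th follows the $j$th row of the first square and then the $j$th column of the second. If $\Gamma$ had no edge in either square, it would meet all these paths, which is impossible. So $\Gamma$ contains one of at most $4\ell(\ell+1)$ specified edges. The probability is therefore at most
$$\sum_{\ell\ge1}4\ell(\ell+1)(64a)^\ell+d\sum_{\ell\ge V}(64a)^\ell,$$
which proves Part 1.

For Part 2, put $k=\lceil V/20\rceil$. If the event fails, there is a sign $s$ such that row $t$ has at least $k$ spins $s$ and row $t+1$ has at least $k$ spins $-s$. Otherwise, taking $s$ to be a majority sign of row $t$ would force first row $t+1$, and then row $t$, into $R_s$.

Two such sets of $k$ vertices are joined by $k$ edge-disjoint paths. Vertices in a common column are joined directly. The remaining vertices are paired, and the $j$th pair is joined along its own two columns and row $t+1+j$.

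Let $\Gamma$ be the union of the contours meeting the ladder formed by rows $t$ and $t+1$, which has at most $3V$ edges. On this ladder, $\eta_\Gamma$ agrees with the configuration up to sign. So $\Gamma$ meets each of the $k$ paths. The failure probability is at most $2^{3V}\sum_{\ell\ge k}(64a)^\ell\le(Ca^{1/20})^V$. ∎

### D. The Transfer Matrix

We work with functions on $\{\pm1\}^V$, with the Euclidean inner product, and identify functions with multiplication operators. Define
$$H(x)=\prod_{v<V}J(x_v,x_{v+1}),\qquad W(x,z)=\prod_vJ(x_v,z_v),\qquad L=\lambda^{-1}H^{1/2}WH^{1/2},$$
where $\lambda$ is chosen so that the largest eigenvalue of $L$ is 1. The diagonal entry at the all-plus row shows that $\lambda\ge1$.

The matrix $L$ is positive definite and has positive entries. Its unit Perron vector $\phi>0$ satisfies $\phi(-x)=\phi(x)$. Set
$$\psi_\pm=\frac{\phi\mathbf 1_{R_\pm}}{\|\phi\mathbf 1_{R_\pm}\|_2},\qquad\Pi=\psi_+\psi_+^{\mathsf T}+\psi_-\psi_-^{\mathsf T},\qquad m_*=\sum_xx_1\psi_+(x)^2.$$

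**Lemma 3.** *We have $m_*\ge1-Ca$ and $\langle\psi_\pm,H\phi\rangle\ge4^{-V}$. For integers $j\ge V/2$,*
$$\|L^j-\Pi\|_{\mathrm{op}}\le j(Ca^{1/40})^V.\tag{6}$$

*Proof.* *Step 1: at most two eigenvalues of $L$, counted with multiplicity, exceed $\kappa=a(1+a)/(1-a)$.* We use the fermionic method of [16], [17]. Let $\mathsf X_v,\mathsf Y_v,\mathsf Z_v$ be the Pauli matrices at site $v$, and put
$$\gamma_{2v-1}=\mathsf X_1\cdots\mathsf X_{v-1}\mathsf Z_v,\qquad\gamma_{2v}=\mathsf X_1\cdots\mathsf X_{v-1}\mathsf Y_v.$$
These matrices are Hermitian, anticommute and square to $I$. Give their complex span $\mathcal G$ the inner product which makes them orthonormal. Then $A^*A'+A'A^*=2\langle A,A'\rangle I$ on $\mathcal G$.

We have $\mathsf X_v=\mathrm i\gamma_{2v-1}\gamma_{2v}$ and $\mathsf Z_v\mathsf Z_{v+1}=\mathrm i\gamma_{2v}\gamma_{2v+1}$. Moreover,
$$W\propto\prod_v\exp\bigl(\operatorname{artanh}(a)\,\mathsf X_v\bigr),\qquad H\propto\prod_{v<V}\exp\bigl(\tfrac12\log(1/a)\,\mathsf Z_v\mathsf Z_{v+1}\bigr).$$
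For real $s$, conjugation by $\exp(s\,\mathrm i\gamma_l\gamma_{l+1})$ is Hermitian on the span of $\gamma_l,\gamma_{l+1}$, with eigenvalues $e^{\pm2s}$. It fixes the other generators.

Thus conjugation by $W$ and by $H$ defines positive definite maps $\mathcal R_W$ and $\mathcal R_H$ on $\mathcal G$. The eigenvalues of $\mathcal R_W$ are at least $(1-a)/(1+a)$, and $\mathcal R_H$ has eigenvalue $1/a$ with multiplicity $V-1$. Conjugation by $L$ is $\mathcal R_H^{1/2}\mathcal R_W\mathcal R_H^{1/2}$. By the min–max principle, there are orthonormal $A_1,\dots,A_{V-1}\in\mathcal G$ with
$$LA_lL^{-1}=r_lA_l,\qquad r_l\ge1/\kappa>1.$$

Taking adjoints shows that $A_l^*$ has eigenvalue $1/r_l<1$, so it is orthogonal to every $A_{l'}$. Hence
$$A_lA_{l'}+A_{l'}A_l=0,\qquad A_l^*A_{l'}+A_{l'}A_l^*=2\cdot\mathbf 1\{l=l'\}I.$$
The matrices $A_lA_l^*/2$ are therefore commuting projections onto $\ker A_l$. Conjugation by the unitary matrix $(A_l+A_l^*)/\sqrt2$ exchanges the $l$th projection with its complement and fixes the others. So the $2^{V-1}$ joint eigenspaces have equal dimension, and $\bigcap_l\ker A_l$ has dimension two.

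If $Lf=\lambda'f$ with $\lambda'>\kappa$, then $LA_lf=r_l\lambda'A_lf$ with $r_l\lambda'>1$. This forces $A_lf=0$ for all $l$, which completes Step 1.

*Step 2: proof of (6).* The law of two adjacent central rows of a long rectangle converges to $\phi(x)L(x,z)\phi(z)$. By Lemma 2 and symmetry, $\langle\psi_\pm,L\psi_\pm\rangle\ge1-\tau$. As $I-L$ is positive semidefinite, every unit vector $f$ in the range of $\Pi$ satisfies
$$\langle f,(I-L)f\rangle\le2\tau.$$
The second eigenvalue of $L$ is thus at least $1-2\tau$.

Let $\Pi'$ project onto the top two eigenvectors. Step 1 gives $\|(I-\Pi')f\|_2^2\le2\tau/(1-\kappa)\le4\tau$. Since $\Pi$ and $\Pi'$ have equal rank, $\|\Pi-\Pi'\|_{\mathrm{op}}\le2\sqrt\tau$. Therefore
$$\|L^j-\Pi\|_{\mathrm{op}}\le2j\tau+\kappa^j+2\sqrt\tau,$$
which implies (6).

*Step 3: the remaining bounds.* If $x\in R_+$ and $x_1=-1$, at least half the row disagrees with $x_1$. By Lemma 2 and Markov's inequality, this has probability at most $Ca$ under $\phi^2$. Since $R_+$ has probability at least $1/4$, we obtain $m_*\ge1-Ca$.

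Finally, $1=\langle\phi,L\phi\rangle\le2^V\langle\phi,H\phi\rangle$. Using $H\le1$ and symmetry,
$$\langle\psi_\pm,H\phi\rangle\ge(2^{-V}-\tau)/2\ge4^{-V}.\qquad∎$$

### E. The Control Layers

Fix a layer $i\in\{1,2\}$. Write $\beta_k=b_k^i$, $S(x)=\sum_vx_v$ and
$$\Phi_k(x)=\exp\bigl(h(\beta_k-\beta_{k-1})S(x)\bigr),\qquad P=\lambda^{-1}HW=H^{1/2}LH^{-1/2}.$$
Let $\nu_t$ be the law on rows $x_1,\dots,x_t$ proportional to
$$\prod_{r=2}^tP(x_{r-1},x_r)\prod_{j:\,t_j\le t}\Phi_j(x_{t_j}).\tag{7}$$

**Lemma 4.** *Let $t_1\le t\le T$, and let $k$ be the largest index with $t_k\le t$. Under $\nu_t$, consider the spins $x_{u_j,1}$, $1\le j\le\min\{k,n\}$, together with the rows $x_{t_k:t}$. Their joint law is within $2e^{-hV/4}$ of a law under which these spins are IID with mean $m_*\beta_k$ and independent of $x_{t_k:t}$.*

*Proof.* Mark all times $t_j$ and $u_j$ which precede $t_k$, and also $t_k-1$. Denote the marked rows, in order, by $z_0,\dots,z_D$. The gaps $d_l$ between marked times lie in $[V/2,T]$, and $D\le T$. By the Markov property, it suffices to prove the claim with $z_D$ in place of $x_{t_k:t}$.

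*Step 1: the law of the marked rows.* Summing (7) over the other rows gives a weight proportional to
$$w(z_{0:D})=\prod_{l=0}^Df_l(z_l)\prod_{l=1}^DL^{d_l}(z_{l-1},z_l).$$
At interior marked times, $f_l=1$ at $u_j$ and $f_l\propto\Phi_j$ at $t_j$. At the ends,
$$f_0=H^{1/2}\Phi_0,\qquad f_D=H^{1/2}W\Phi_kP^{t-t_k}\mathbf 1.$$

For every $j\ge0$, we have $H^{1/2}\phi\le P^j\mathbf 1\le2^V$ pointwise. The lower bound follows from $H^{-1/2}\mathbf 1\ge\phi$. For $j\ge1$, the upper bound follows from $P^j\mathbf 1=\lambda^{-1}H^{1/2}L^{j-1}H^{1/2}W\mathbf 1$ and $\|W\mathbf 1\|_2=2^{V/2}(1+a)^V$.

Also $W(x,x)=1$, and $W(x,z)\Phi_k(z)\le\Phi_k(x)$ because $ae^{4h}\le1$. Consequently,
$$\Phi_0H\phi\le f_0\le4^V\Phi_0,\qquad\Phi_kH\phi\le f_D\le4^V\Phi_k.\tag{8}$$

We normalise the interior factors as follows. Put $Z_\pm=\langle\psi_+,e^{\pm2hS}\psi_+\rangle$ and $\omega=(Z_+/Z_-)^{1/2}$. The Cauchy–Schwarz inequality gives $Z_+Z_-\ge1$. Since $|S-sV|\le V/10$ on $R_s$,
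$$1.8hV\le\log\omega\le2hV.$$
At $t_j$, take $f_l=\Phi_j/(Z_+Z_-)^{1/2}$ if $\beta_j\ne\beta_{j-1}$, and $f_l=1$ otherwise. In both cases,
$$\langle\psi_s,f_l\psi_s\rangle=\omega^{s(\beta_j-\beta_{j-1})/2},\qquad s=\pm1.\tag{9}$$
Products of these numbers over consecutive interior times telescope, so they never exceed $\omega$. Every $f_l$, including the two end factors, is at most $4^Ve^{2hV}$.

*Step 2: the main term.* Replace every $L^{d_l}$ in $w$ by $\Pi$. As $\psi_+$ and $\psi_-$ have disjoint supports, the result is $w_++w_-$, where
$$w_s=(f_0\psi_s)\otimes(f_1\psi_s^2)\otimes\dots\otimes(f_{D-1}\psi_s^2)\otimes(f_D\psi_s).$$
Write $|w_s|$ for its total mass. By (8), (9) and Lemma 3, $\log|w_s|$ is the sum of three contributions.

- The first row contributes $s\beta_0hV$, up to an error of $0.1hV+2V$.
- The interior rows contribute $s(\beta_{k-1}-\beta_0)hV$, up to an error of $0.2hV$.
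- The last row contributes $s(\beta_k-\beta_{k-1})hV$, up to an error of $0.2hV+2V$.

For $h\ge16$, it follows that $\bigl|\log|w_s|-s\beta_khV\bigr|\le3hV/4$. Hence
$$|w_{\beta_k}|\ge1,\qquad|w_{-\beta_k}|\le e^{-hV/4}.\tag{10}$$

*Step 3: the remainder.* Write $L^{d_l}=\Pi+E_l$. By (1) and (6), all entries of $E_l$ have modulus at most $\eta=T(Ce^{-25h})^V$.

Expand $w$ accordingly. A term with $j$ factors $E_l$ splits the marked rows into $j+1$ runs, each linked internally by $\Pi$ alone. By the telescoping in (9), the sum over all configurations of one run is at most
$$2\bigl(2^{V/2}4^Ve^{2hV}\bigr)^2\omega\le e^{7hV}.$$
This bound also covers runs consisting of one row. Therefore
$$\sum_{z_{0:D}}|w-w_+-w_-|\le e^{7hV}\bigl[(1+e^{7hV}\eta)^T-1\bigr]\le2T^2(Ce^{-11h})^V\le e^{-hV},$$
where we used $T\le2hV^2$ and that $h$ is large.

Together with (10), this shows that the normalisations of $w$ and $w_{\beta_k}$ are within $2e^{-hV/4}$. Under the latter, the marked rows are independent, and each row $x_{u_j}$ has law $\psi_{\beta_k}^2$. ∎

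### F. Proof of Proposition 1

Reversing all memory spins preserves the model and exchanges $y^+$ with $y^-$. Together with (3), this proves Part 3. It also shows that $\mathbb Q_T^-(F)=-\mathbb Q_T^+(F)$ for the functionals in Part 2.

As $\Lambda\to\infty$, all filters and smoothers converge to those with the modes fixed to their schedule. We prove Parts 1 and 2 in this limit with strict inequalities. They then hold for a sufficiently large finite $\Lambda$.

*Step 1: separating the layers.* Let $\mathbb Q_t^0$ be the joint smoothing distribution obtained by dropping the last term in (3). With $s_j=\xi_{t_j,1}$, the law $\mathbb Q_t^\pm$ is $\mathbb Q_t^0$ reweighted by
$$\prod_{j\le n:\,t_j\le t}(1\pm\delta_js_j).$$

The cuts divide the memory layer into *slabs*. These occupy the time intervals $[t_{j-1},u_j-1]$ and $[u_j,t_j-1]$ for $1\le j\le n$, and $[t_n,T-1]$. Consecutive slabs are joined by a single edge at site 1. The memory spins at time $T$ are not joined to anything.

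We change variables in the memory layer up to time $t$. We record:

- the spin $s_0$;
- in each slab, the *relative spins*, obtained by multiplying each spin by the site-1 spin in the slab's first row;
- for each joining edge, its *link sign*, which is the product of its endpoints, multiplied by $\chi_j=\sigma^{i(j)}_{u_j,1}$ if the edge ends at time $u_j$;
- if $t=T$, the memory spins at time $T$.

For fixed control spins, this is a bijection. By (2), the weight of the memory layer factorises in the new variables and no longer involves the control spins. Hence, under $\mathbb Q_t^0$, the two control layers, $s_0$, the relative configurations of the slabs, the link signs and the time-$T$ memory row are mutually independent. Each control layer has its law (7), and $s_0$ is uniform.

It follows that $s_j=s_{j-1}\chi_j\zeta_j$, where $\zeta_j$ is a product of two relative spins and two link signs. The $\zeta_j$ are IID with mean $[r_*(1-a)/(1+a)]^2$. Here $r_*$ is the correlation between the two ends of the first column under the Ising measure on a $V\times V$ square. We define
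$$\rho=m_*\Bigl(r_*\frac{1-a}{1+a}\Bigr)^2.\tag{11}$$
By Lemmas 2 and 3, $0.99\le1-Ca\le\rho\le1$.

*Step 2: the filters.* Fix $t$, let $k$ be the largest index with $t_k\le t$, and put $k'=\min\{k,n\}$. Let $U$ consist of the control spins, relative spins and link signs lying entirely within rows $t_k,\dots,t$, together with the time-$T$ memory row if $t=T$. If $k\le n$, then $X_t$ is a function of $(s_k,U)$. If $k=n+1$, it is a function of $U$ alone.

If $k=0$, then under $\mathbb Q_t^\pm$ the spin $s_0$ has mean $\pm\delta_0$ and is independent of $U$, whose law does not depend on the sign. Thus $\|\pi_t^+-\pi_t^-\|\le\delta_0$.

Let $k\ge1$, and apply Lemma 4 to both control layers. Under $\mathbb Q_t^0$, the law of $(s_{0:k'},U)$ is within $4e^{-hV/4}$ of a product law whose first factor is the $b_k$-chain. Reweight both laws by $\prod_{j\le k'}(1\pm\delta_js_j)$. The ratio between the largest and smallest values of this weight is at most $19^{n+1}\le e^{0.102hV+6}$. By (4), the distance between the reweighted laws is at most
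$$4e^{0.102hV+6}e^{-hV/4}\le\delta_0.\tag{12}$$

Reweighting preserves the product form and does not change the second factor. If $k\le n$, Lemma 1 and symmetry show that $s_k$ is uniform under the reweighted product law, for either sign. So, for every $1\le k\le n+1$, both $\pi_t^+$ and $\pi_t^-$ are within $\delta_0$ of the same law. By (1),
$$\|\pi_t^+-\pi_t^-\|\le2\delta_0<\varepsilon^{-cV},\qquad c=10^{-7}.$$
This proves Part 1.

*Step 3: the smoothers.* Take $t=T$, so that $k=n+1$. By (12), $\mathbb Q_T^+(s_n)$ is within $2\delta_0$ of $q_n(b_{n+1})$. After exchanging the names of the records if necessary, Lemma 1 gives $\mathbb Q_T^+(s_n)\ge0.89$.

The relative spins of the last slab remain independent of $s_n$ after reweighting. By Lemma 2, each has mean at least
$$1-Ca-2(T+V)(Ca)^V\ge0.99.$$
Therefore $\mathbb Q_T^+(\xi_{t,v})\ge0.88$ for all $t_n\le t<T$ and all $v$. These rows make up a fraction $0.95$ of the record, so
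$$\mathbb Q_T^+(\bar F)\ge0.95\cdot0.88-0.05>3/4.\qquad∎$$

### G. Proof of Proposition 2

*Part 1.* Put $M=\varepsilon^{2\operatorname{card}K}$. By (4),
$$\|B_{K,\mu_t}(x,\cdot)-B_{K,\mu_t'}(x,\cdot)\|\le M\|\mu_t-\mu_t'\|.$$
Also $B_{K,\mu_t}(x,\cdot)\ge\mu_t/M$, so this kernel contracts total variation by the factor $1-1/M$. The distances $\Delta_t=\|\mathbb S_{K,t}[\mu]-\mathbb S_{K,t}[\mu']\|$ thus satisfy
$$\Delta_T=\|\mu_T-\mu_T'\|,\qquad\Delta_t\le(1-1/M)\Delta_{t+1}+M\|\mu_t-\mu_t'\|.$$
Taking expectations and using backward induction proves Part 1.

*Part 2.* Let $\ell_{t,v}$ be the probability measure on $\mathbb A$ with density proportional to $g_v(\cdot,y_{t,v})$, multiplied by $m_v$ if $t=1$. Define $\ell'_{t,v}$ from $y'$ in the same way. Put
$$\eta=\max_t\|\pi_t-\pi_t'\|,\qquad D_t=\sum_{r\le t}\sum_v\|\ell_{r,v}-\ell_{r,v}'\|.$$

The law $\mathbb Q_t$ is the product of the $\ell_{r,v}$, reweighted by the transition densities. Each coordinate occurs in at most four local transition factors. Replacing one $\ell_{r,v}$ by $\ell'_{r,v}$ leaves the conditional law of the other coordinates unchanged. By (4), it therefore changes the joint law by at most $\varepsilon^8\|\ell_{r,v}-\ell'_{r,v}\|$. In particular, $\|\mathbb Q_T-\mathbb Q_T'\|\le\varepsilon^8D_T$.

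Let $\pi_t''$ be the filter for the record $(y_{1:t-1},y_t')$. The same argument gives $\|\pi_t''-\pi_t'\|\le\varepsilon^8D_{t-1}$. The laws $\pi_t$ and $\pi_t''$ share a predictive density, which varies by a factor of at most $\varepsilon^2$ in each coordinate. Apply (4) to their conditional laws at site $v$ given the other sites, with the reciprocal of this density as the weight. Averaging and using (5) gives
$$\|\ell_{t,v}-\ell'_{t,v}\|\le2\varepsilon^2\|\pi_t-\pi_t''\|\le2\varepsilon^2(\eta+\varepsilon^8D_{t-1}).$$
Summing over $v$ yields
$$\eta+\varepsilon^8D_t\le(1+2\varepsilon^{10}V)(\eta+\varepsilon^8D_{t-1}).$$
Iterating from $D_0=0$ proves Part 2.

*Part 3.* Coupling the two backward chains gives
$$\|\mathbb S[\mu]-\mathbb Q_T\|\le\|\mu_T-\pi_T\|+\sum_{t<T}\mathbb Q_T\bigl(\|B_{\mu_t}(X_{t+1},\cdot)-B_{\pi_t}(X_{t+1},\cdot)\|\bigr).$$
The $t$th integrand depends only on $Y_{1:t}$ and $X_{t+1}$. After averaging over the later observations, $X_{t+1}$ has its predictive law given $Y_{1:t}$. Apply (5) to the laws of $(X_t,X_{t+1})$ started from $\pi_t$ and from $\mu_t$. This bounds the conditional expectation of the $t$th term by $2\|\mu_t-\pi_t\|$. ∎

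### H. Proof of Proposition 3 and Details for Remark 1

*Part 1.* We use Le Cam's two-point method [19]. By Proposition 1, the laws of the estimator's input under the two records are at distance at most
$$NT\varepsilon^{-cV}\le V^2(\log\varepsilon)\,\varepsilon^{-cV/2}\le1/3,\tag{13}$$
provided that $\varepsilon_0$ is large. The additional information is the same for both records. The two outputs can therefore be coupled to agree with probability at least $2/3$. Since the targets differ by at least $3/2$, the two mean absolute errors sum to at least 1.

*Part 2.* The lower bound follows from Part 1. The Cauchy–Schwarz inequality gives $\mathbb E\|\pi_t^N-\pi_t\|\le\frac12(40^V/N)^{1/2}$. By Part 1 of Proposition 2, for every local $F$,
$$\mathbb E\bigl|\mathbb S[\pi^N](F)-\mathbb Q_T(F)\bigr|\le\varepsilon^{4V}(40^V/N)^{1/2}.$$
For $N=\lfloor\varepsilon^{9V}\rfloor$ and large $\varepsilon_0$, this is at most $1/4$.

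*Part 3.* By symmetry, the two numbers $\mathbb S_K[\pi^\pm](F)$ are negatives of each other. By Propositions 1 and 2, they differ by at most $2\varepsilon^{4\operatorname{card}K-cV}\le2\varepsilon^{-cV/2}\le1/2$. Each therefore has modulus at most $1/4$, whereas $|\mathbb Q_T^\pm(F)|\ge3/4$. ∎

*Counterexample for Remark 1.* Use the model (2) with $T=V+1$. Schedule "hold" everywhere, take $\Lambda$ large, and let the only other likelihood factor be $1+\xi_{T,V}/2$. In the limit $\Lambda\to\infty$ and without this factor, the first $V$ memory rows follow the Ising measure, and the last row copies row $V$ with independent errors of probability $a/(1+a)$. Lemma 2 therefore gives $\pi_T(\xi_{T,1})\ge0.4$.

Now take the blocks $K=\{1,\dots,V-1\}$ and $\{V\}$. The time-$T$ blocked filter on $K$ does not depend on $y_{T,V}$, so by symmetry it gives $\xi_{T,1}$ mean zero. At the terminal time, the blocked smoother coincides with this filter. Its bias is thus at least $0.4$, at distance $V-2$ from the block boundary, for fixed $\varepsilon$ and arbitrarily large $V$.
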